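# Universal Compressive Sensing via One Fixed Filter

Claude

*Autonomous unpublished manuscript*

*Abstract:*

Li, Xiang and Li proposed a compressive sensing (CS) measurement with two branches: random samples of a filtered signal, and random samples of the signal itself. Such schemes are called universal, but their guarantees require the filter to be drawn independently of the sparsity basis. This paper asks whether the filter can be fixed once and for all. With one branch this is impossible. With the direct branch it is possible: one typical Gaussian, Bernoulli or uniform filter serves *every* orthonormal basis, including bases built from the filter. Order $S\log^2 n\log\log n$ random samples then determine all $S$-sparse signals stably, and a convex program recovers any given one. For every filter of bounded gain, we characterize the required number of samples by a deterministic erasure parameter. For cyclic convolution, the Gaussian filter needs at least order $S\log^2 n$ samples, and no filter of bounded energy works with $S(\log n)^{1.44}$. For dyadic convolution, the order $S\log^2 n\log\log n$ is exact for the Gaussian filter.

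## I. INTRODUCTION

A signal $x_0\in\mathbb R^n$ is $S$-sparse in an orthonormal basis $\Psi$ if $x_0=\Psi\alpha_0$ and $\alpha_0$ has at most $S$ nonzero entries. Compressive sensing seeks to recover it from $m\ll n$ measurements

$$y=\Phi x_0+e,\qquad \|e\|_2\le\eta. \tag{1.1}$$

Convolution followed by subsampling is an attractive choice of $\Phi$, since it can be realized in hardware and applied by the FFT.

Tropp et al. [2] introduced random filters for this purpose. Romberg [3] proved that a random all-pass filter with random sampling works in any basis chosen in advance. His coherence bound, combined with [4], gives restricted isometry from order $S\log^2 n\log^2(S\log n)$ samples. For matrices with entries of equal modulus, Burstein, Iosevich and Krause [5] recently removed a logarithm from such estimates. Convolutions with independent taps were studied in [6], [7] for signals sparse in time. Li, Gan and Ling [8] used deterministic filters, which are easier to implement, but gave up universality: their results cover the time, Fourier and cosine bases.

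```
        +--> fixed filter h --> random samples --+
  x_0 --+                                        +--> y
        +---------------------> random samples --+
```

Fig. 1. The two-branch measurement of [1], with the filter frozen.

Li, Xiang and Li [1] added the lower branch of Fig. 1 to retain frequencies that the filter might lose. Their design suggests a different question. A filter is built once, while sampling times are easy to redraw. *Can one filter serve all bases, with only the sampling times random?*

The upper branch alone cannot. For any convolution $H$ there is an $x\ne0$ such that $Hx$ has at most one nonzero entry. This $x$ is 1-sparse in some basis, and $m$ random samples of $Hx$ all vanish with probability at least $1-m/n$. We show that the direct branch removes this obstruction, and we bound the cost from both sides. Only the measurement scheme of [1] is used, not its recovery theorem.

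## II. MAIN RESULTS

Signals are indexed by an abelian group of order $n$ with characters $\chi_\omega$. The case in [1] is the cyclic group $\mathbb Z_n$, where $\chi_\omega(t)=e^{2\pi i\omega t/n}$. For a real filter $h$, write $Hx=h*x$ and

$$\sigma(\omega)=\sum_t h(t)\overline{\chi_\omega(t)}.$$

Then $\widehat{Hx}=\sigma\hat x$, where $\hat x$ is the unitary Fourier transform. Put $N=2n$ and draw $t_1,\dots,t_m$ independently and uniformly from $\{1,\dots,N\}$. The measurement is

$$T=\begin{bmatrix}H\\ I\end{bmatrix},\qquad (\mathcal Rz)_i=\sqrt{N/m}\;z_{t_i},\qquad \Phi=\mathcal RT. \tag{2.1}$$

A *random filter* has taps $h(t)=\xi_t/\sqrt n$, where the $\xi_t$ are i.i.d. and subgaussian, with mean zero and variance one. Unmarked norms are Euclidean or operator norms, logarithms are natural, and $z_E$ is $z$ with its entries outside $E$ set to zero.

Call $\Phi$ **$(S,\kappa)$-stable in $\Psi$** if $\|x\|\le\kappa\|\Phi x\|$ for every $x$ that is $2S$-sparse in $\Psi$. Any $S$-sparse signal consistent with (1.1) is then within $2\kappa\eta$ of $x_0$. If stability fails, no decoder can guarantee error $\kappa\eta$ for all $S$-sparse signals.

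**THEOREM 2.1.**

*There are constants $C,\kappa$, depending only on the law of the taps, such that for large $n$ a random filter has the following property with probability at least $1-1/n$. For every orthonormal basis $\Psi$, every $S\ge1$, every $0<\delta<1/2$ and every*

$$m\ge C\,S\log(n/\delta)\,\log n\,\log\log n,$$

*each of the following holds with probability at least $1-\delta$ over the sampling times alone.*

*(a) $\Phi$ is $(S,\kappa)$-stable in $\Psi$.*

*(b) For a given $S$-sparse $\alpha_0$ and all noise in (1.1), every solution of the convex program (2.3) below satisfies $\|\alpha^\#-\alpha_0\|\le C\eta$. In particular, noiseless recovery is exact.*

The basis and the signal may depend on the filter, and no random signs are assumed. The reason behind the theorem is that $x$ and $h*x$ cannot both be concentrated. For an integer $D\ge1$ and $K\ge1$, call $h$ **$(D,K)$-spreading** if

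$$\|(Tx)_{E^c}\|\ge K^{-1}\|x\|,\qquad \|(Tx)_E\|\le K\|x\|\qquad\text{for all }x\text{ and all }|E|\le D. \tag{2.2}$$

Write $L=N/D$ throughout. To define the decoder, set

$$M=2^{13}K^5\sqrt{LS},\qquad k=\lfloor m/(128K^4L)\rfloor,\qquad \lambda=64K\sqrt{S/k}.$$

Let $A=\Phi\Psi$, and obtain $\tilde A$ by zeroing the entries of modulus greater than $M/\sqrt m$. We solve

$$\min_{\alpha,w}\ \|\alpha\|_1+\lambda\|w\|_1\quad\text{subject to}\quad\|\tilde A\alpha+w-y\|\le\eta. \tag{2.3}$$

For a random filter, $D$ and $K$ are those of Theorem 3.1.

**THEOREM 2.2.**

*(i) If $h$ is $(D,K)$-spreading and $m\ge C_KLS\log(n/\delta)$, then (a) and (b) hold for every basis, with $\kappa=12K$ and error at most $256K\eta$.*

*(ii) Fix $0<\varepsilon\le1$ and $K\ge1$, let $n$ be large, and let $\|h\|\le2$. Suppose that a unit vector $x_*$ and a set $E$ of size $D\ge\sqrt n$ satisfy*

$$\|(Tx_*)_{E^c}\|\le\varepsilon,\qquad\|(Tx_*)_E\|\le K.$$

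*If $S\le n^{1/4}$ and $m\le c_{\varepsilon,K}LS\log n$, there is an orthonormal basis in which, with probability at least $1/2$, some $(S+1)$-sparse $x\neq0$ has $\|\Phi x\|\le20\varepsilon\|x\|$.*

The two parts match. Suppose $\|h\|\le2$, $\|T\|\le K$ and $S\le n^{1/4}$, and let the largest $D$ satisfying (2.2) be at least $\sqrt n$. Then the number of samples needed in the worst basis has order $(n/D)\,S\log n$, up to an absolute factor in $\kappa$.

**THEOREM 2.3.**

*Fix $\kappa\ge1$, let $n$ be large, and let $S\le n^{1/4}$. In each case below there is a basis in which $(S,\kappa)$-stability fails with probability at least $1/2$.*

*(i) The group is $\mathbb Z_n$, $h$ is any filter with $\|h\|\le2$, and $m\le S(\log n)^{1+\gamma}$, where $0<\gamma<1/\log2-1=0.442\ldots$ is fixed.*

*(ii) The group is $\mathbb Z_n$, $h$ is Gaussian, and $m\le c_\kappa S\log^2n$.*

*(iii) The group is $\mathbb Z_2^r$, $h$ is Gaussian, and $m\le c_\kappa S\log^2n\log\log n$.*

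*In (ii) and (iii), the assertion holds with probability tending to one over $h$.*

Several earlier ideas enter the proofs.

- The first condition in (2.2) is a form of the erasure robustness of Fickus and Mixon [9].
- The restricted isometry bounds of [6], [10] give (2.2) for $D$ of order $n/\log^4n$, with $K$ growing with $\|H\|$. The scale $\log n\log\log n$ goes back to Talagrand's theorem on sets of characters [11]. We reach it by adapting the descent and counting method of [5].
- The test functions in Section 3.3 are Kashin representations [12], and the sampling argument is related to the small-ball method [13]. Small-ball estimates alone do not suffice for ordinary basis pursuit [13]. Program (2.3) therefore combines sparse error correction [14] with truncation, as used in heavy-tailed statistics [15].
- The subspace and cube arguments behind Theorem 2.3 follow Bourgain's Walsh example (see [16]) and Błasiok et al. [17].

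## III. PROOFS

### 3.1 PRELIMINARIES

We use the Bernstein, Chernoff, symmetrization and contraction inequalities in their standard forms [18], together with the following two facts.

**LEMMA 3.1** (Talagrand's inequality [18]).

*Let $t_i$ be i.i.d., and let $\mathcal F$ be a separable class of functions with $|f|\le U$ and $\mathbb Ef^2\le s^2$. Put $Z=\sup_{f\in\mathcal F}|m^{-1}\sum_if(t_i)-\mathbb Ef|$. Then*

$$\Pr\{Z>2\mathbb EZ+C(s\sqrt{x/m}+Ux/m)\}\le e^{-x}\qquad(x>0).$$

**LEMMA 3.2.**

*Let $\xi=(\xi_t)$ be as above, and let $g$ be a standard Gaussian vector. Constants here depend only on the law of the taps.*

*(i) For a real matrix $Q$ and $x>0$, with probability at least $1-2e^{-x}$,*

$$|\xi^TQ\xi-\operatorname{tr}Q|\le C(\|Q\|_{HS}\sqrt x+\|Q\|x).$$

*(ii) $\mathbb E\varphi(\xi)\le\mathbb E\varphi(C_0g)$ for every convex $\varphi\ge0$.*

*Proof:* Part (i) is the Hanson–Wright inequality [19]. For (ii), Jensen's inequality replaces $\xi$ by $\xi-\xi'$, with $\xi'$ an independent copy. Each $|\xi_t-\xi_t'|$ is stochastically dominated by $C(1+|g_t|)$, so contraction replaces $\xi-\xi'$ by $C(\operatorname{sgn}g+g)$. Since $\operatorname{sgn}g=\sqrt{\pi/2}\,\mathbb E(g\mid\operatorname{sgn}g)$, convexity replaces this by $3Cg$. ∎

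### 3.2 SPREADING BOUNDS

Put $\rho=D/n\le1/16$ and $j_*=\lceil\log_2n\rceil$.

**LEMMA 3.3.**

*To each $D$-sparse unit vector $u\in\mathbb C^n$ one can assign a word over an alphabet of size $4nj_*$, integers $r_1\le\dots\le r_{j_*}$, and vectors $f_0=0,f_1,\dots,f_{j_*}$ such that*

$$\|f_j-\hat u\|_\infty\le2^{1-j},\qquad\sum_jr_j4^{-j}\le20\rho\log(1/\rho). \tag{3.1}$$

*The vectors $f_1,\dots,f_j$ are determined by $j$ and the first $r_j$ letters, and they vanish if $r_j=0$.*

*Proof:* Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Put $q=\log(1/\rho)>2$ and $\Theta(\theta)=\frac12\|\theta\|_q^2$. Hölder's inequality applied to the Hessian gives

$$\Theta(\theta+d)\le\Theta(\theta)+\langle\nabla\Theta(\theta),d\rangle+\tfrac q2\|d\|_q^2. \tag{3.2}$$

The $4n$ functionals $\pm\operatorname{Re}\hat u(\omega)$, $\pm\operatorname{Im}\hat u(\omega)$ are represented by unit vectors $\varphi$ with $\|\varphi\|_\infty\le n^{-1/2}$. Hence $q\|\varphi\|_q^2\le R:=qn^{-(1-2/q)}$.

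Start from $\theta=0$ and run stages $j=1,\dots,j_*$. In stage $j$, while some $\varphi$ satisfies $\langle u-\nabla\Theta(\theta),\varphi\rangle>2^{-j}$, add $2^{-j}\varphi/R$ to $\theta$ and record the letter $(j,\varphi)$.

By (3.2), each such step lowers $\Theta(\theta)-\langle\theta,u\rangle$ by at least $4^{-j}/(2R)$. This potential starts at zero and is never below

$$-\tfrac12\|u\|_{q/(q-1)}^2\ge-\tfrac12(2D)^{1-2/q}.$$

So the procedure stops, and the sum of $4^{-j}$ over all letters is at most $q(2\rho)^{1-2/q}\le2e^2\rho q$.

At the end of stage $j$, let $r_j$ be the total number of letters and $f_j$ the Fourier transform of $\nabla\Theta(\theta)$. The stopping rule gives the first bound in (3.1). Summing a geometric series gives the second. ∎

**LEMMA 3.4.**

*Fix $0<\varepsilon\le1/6$, $0\le\mu\le2$, $\beta>0$ and a sign $\pm$. Let $Y$ be a random vector in $[0,\infty)^n$. Suppose that for all $w\in[0,\infty)^n$ and $x\ge1$,*

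$$\Pr\Big\{\pm\sum_\omega w_\omega(Y_\omega-\mu)>\varepsilon\|w\|_1+\beta x\|w\|_\infty\Big\}\le4e^{-x}. \tag{3.3}$$

*If $n$ is large and $\rho\log(1/\rho)\log n\le c_{\varepsilon,\beta}$, then with probability at least $1-n^{-2}$ every $D$-sparse unit $u\in\mathbb C^n$ satisfies*

$$\pm\sum_\omega|\hat u(\omega)|^2(Y_\omega-\mu)\le C\varepsilon,$$

*where $C$ is absolute.*

*Proof:* Let $B_j$ consist of the frequencies for which $j$ is the first index with $|f_j(\omega)|\ge2^{-j}/\varepsilon$. Put $w_j=|f_j|^21_{B_j}$ and $w=\sum_jw_j$. Comparing $f_j$ with $f_{j-1}$ and $\hat u$ by (3.1) gives $\|w_j\|_\infty\le9\varepsilon^{-2}4^{-j}$ and

$$(1-2\varepsilon)^2w\le|\hat u|^2\le(1+2\varepsilon)^2w+4/(\varepsilon n)^2. \tag{3.4}$$

In particular, $\|w\|_1=1+O(\varepsilon)$.

If $r_j=0$, then $w_j=0$. For $r\ge1$, at most $j_*(4nj_*)^r\le n^{2r}$ vectors can occur as a $w_j$ with $r_j=r$, over all $u$ and $j$. Apply (3.3) to each with $x=5r\log n$. Outside an event of probability $5n^{-3}$, for every $u$,

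$$\pm\sum_\omega w(\omega)(Y_\omega-\mu)\le\varepsilon\|w\|_1+45\beta\varepsilon^{-2}\log n\sum_jr_j4^{-j}\le C\varepsilon.$$

For the plus sign, (3.3) with constant weights also gives $\sum Y_\omega\le3n$, except with probability $4n^{-3}$. Since $Y\ge0$, (3.4) finishes the proof. ∎

**THEOREM 3.1.**

*There are $c,K$, depending only on the law of the taps, such that for large $n$ a random filter is $(D,K)$-spreading with probability at least $1-1/n$, where*

$$D=\lfloor cn/(\log n\log\log n)\rfloor.$$

*Proof:* Fix a small absolute $\varepsilon$. We check (3.3) for two kinds of $Y$. Note that $\sigma=\hat\xi$.

First take $Y=|\sigma+\zeta|^2$ and $\mu=1+|\zeta|^2$, with $\zeta\in\{0,1,i\}$. The quadratic part of $\sum w_\omega Y_\omega$ has trace $\|w\|_1$, Hilbert–Schmidt norm at most $\|w\|_2$, and operator norm at most $\|w\|_\infty$. The linear part has coefficient norm at most $2\|w\|_2$. Lemma 3.2(i), the subgaussian tail bound and $\|w\|_2^2\le\|w\|_1\|w\|_\infty$ give (3.3) for both signs.

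Next take $Y=(|\sigma|-G)_+^2$, $\mu=0$ and the plus sign. Let $Y'$ be the same vector with $C_0g$ in place of $\xi$, and put $\theta=1/(8C_0^2)$. The entries of $Y'$ agree at conjugate characters and are otherwise independent. They come from just two laws, the real and the complex Gaussian. Dominated convergence therefore provides $G\ge1$, independent of $n$, with $\mathbb E e^{2\theta Y'_\omega}\le e^{\theta\varepsilon}$. The function $e^{\theta\langle w,Y\rangle}$ is convex in $\xi$. For $\|w\|_\infty=1$, Lemma 3.2(ii) and Jensen's inequality give

$$\mathbb Ee^{\theta\langle w,Y\rangle}\le\mathbb Ee^{\theta\langle w,Y'\rangle}\le e^{\theta\varepsilon\|w\|_1}.$$

This proves (3.3) with $\beta=1/\theta$.

Apply Lemma 3.4 in these seven cases. Differences of the first three vectors $Y$ isolate $\operatorname{Re}\sigma$ and $\operatorname{Im}\sigma$. Thus, with probability at least $1-1/n$, every $D$-sparse complex unit vector satisfies

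$$\big|\|Hu\|^2-1\big|\le C\varepsilon,\qquad|\langle Hu,u\rangle|\le C\varepsilon,\qquad\|(|\sigma|-G)_+\hat u\|^2\le C\varepsilon. \tag{3.5}$$

Let $z=(v,u)\in\mathbb R^N$ have at most $D$ nonzero entries. Polarization gives $|\langle Hu,v\rangle|\le2C\varepsilon\|u\|\|v\|$. Since $\|H^*v\|=\|Hv\|$, for small $\varepsilon$ we obtain

$$\|T^*z\|\le2\|z\|,\qquad\|Hu-v\|\ge\tfrac34\|z\|.$$

By duality, the first inequality proves the upper bound in (2.2).

For the lower bound, let $Q$ be the filter with response $\min(1,G/|\sigma|)$. Then $\|Q\|\le1$ and $\|QH\|\le G$. The responses of $I-Q$ and $(I-Q)H$ have modulus at most $(|\sigma|-G)_+$. Hence (3.5) gives $\|Q(Hu-v)\|\ge\frac12\|z\|$.

Now take $z=(Tx)_E$ and write $(Tx)_{E^c}=(v',u')$. Then $Hu-v=v'-Hu'$, so

$$\tfrac12\|(Tx)_E\|\le\|v'\|+G\|u'\|\le2G\|(Tx)_{E^c}\|.$$

As $\|x\|\le\|Tx\|$, we may take $K=5G$. ∎

### 3.3 SPARSE RECOVERY

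Fix a $(D,K)$-spreading filter and any basis $\Psi$. Constants in this subsection may depend on $K$, and $m\ge C_KLS\log(n/\delta)$.

Let $a(t)$ be $\sqrt N$ times row $t$ of $T\Psi$. Let $\tilde a(t)$ be the same vector with its entries of modulus greater than $M$ set to zero. Write

$$z_v(t)=\langle a(t),v\rangle,\qquad\tilde z_v(t)=\langle\tilde a(t),v\rangle.$$

Expectations of these functions refer to a uniform $t$.

**LEMMA 3.5.**

*Let $v$ be a unit vector. Then*

$$\mathbb E\,z_v^21_{\{|z_v|>\tau\}}\le K^2\qquad\text{for }\tau\ge K\sqrt L. \tag{3.6}$$

*Moreover, there is a real function $b_v$ with*

$$\mathbb E[b_va]=v,\qquad|b_v|\le K\sqrt L,\qquad\mathbb Eb_v^2\le K^2,\qquad\max_j\mathbb Eb_v^2a_j^2\le2K^4L. \tag{3.7}$$

*Proof:* If $|z_v|>\tau$ at $D$ indices, these indices would violate the upper bound in (2.2). So that bound applies to the whole set $\{|z_v|>\tau\}$, which proves (3.6).

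Let $\theta$ be the $D$th largest value of $|z_v|$, and put $f=\operatorname{sgn}(z_v)\min(|z_v|,\theta)$. Then $\mathbb Ef^2\ge\max(\theta^2/L,K^{-2})$ by (2.2). So $b=f/(\mathbb Ef^2)^{1/2}$ satisfies $|b|\le\sqrt L$, $\mathbb Eb^2=1$ and $\mathbb Ebz_v\ge1/K$.

Thus the compact convex set $\{\mathbb E[ba]:|b|\le\sqrt L,\ \mathbb Eb^2\le1\}$ has support function at least $1/K$ in every unit direction. It therefore contains the ball of radius $1/K$. This gives the first three claims in (3.7). For the last, split at $|a_j|=K\sqrt L$ and use (3.6). ∎

Applying (3.6) to coordinate vectors also gives

$$\Pr\{|a_j|>M\}\le K^2/M^2,\qquad\mathbb E|z_v-\tilde z_v|\le K^2\|v\|_1/M. \tag{3.8}$$

**LEMMA 3.6.**

*With probability at least $1-\delta/3$,*

$$\|(\tilde Av)_{J^c}\|\ge\frac{\|v\|}{12K}\qquad\text{whenever }\|v\|_1\le4\sqrt S\|v\|\text{ and }|J|\le2k. \tag{3.9}$$

*Proof:* Let $V$ be the set of unit vectors with $\|v\|_1\le4\sqrt S$. Approximation by the $O(S)$ largest coordinates shows that $V$ has a $1/2$-net $V_0\subset V$ with $\log|V_0|\le CS\log n$.

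Let $\phi$ clip real numbers to $[-\tau,\tau]$, where $\tau=8K^3\sqrt L$. Suppose $v\in V$ is within $1/2$ of $v_0\in V_0$, and put $b=b_{v_0}$. Then $\mathbb Ebz_v=\langle v_0,v\rangle\ge7/8$. By (3.6) and (3.8),

$$\mathbb E\,b\,\phi(\tilde z_v)\ge\frac78-K\sqrt L\Big(\frac{K^2}\tau+\frac{4K^2\sqrt S}M\Big)\ge\frac58.$$

For fixed $b$, let $Z$ be the supremum in Lemma 3.1 for the class $\{b\,\phi(\tilde z_v):v\in V\}$. With independent random signs $\epsilon_i$, symmetrization and contraction give

$$\mathbb EZ\le16\sqrt S\;\mathbb E\max_j\Big|\frac1m\sum_i\epsilon_ib(t_i)\tilde a_j(t_i)\Big|.$$

These summands have variance at most $2K^4L$ and modulus at most $K\sqrt LM$. Bernstein's inequality therefore yields

$$\mathbb EZ\le C\Big(\sqrt{\frac{LS\log n}m}+\frac{LS\log n}m\Big)\le\frac1{16}.$$

Functions in the class are bounded by $8K^4L$ and have second moment at most $64K^8L$. By Lemma 3.1, $Z\le3/8$ except with probability $e^{-cm/L}$. By Chernoff's inequality, $m^{-1}\sum b(t_i)^2\le2K^2$ except with probability $e^{-m/(3L)}$. Take a union bound over $V_0$.

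On the resulting event, each $v\in V$ has a $b$ for which the sample mean of $b\,\phi(\tilde z_v)$ is at least $1/4$. Removing $2k$ terms costs at most $16kK^4L/m\le1/8$. Cauchy–Schwarz now gives $1/8\le\sqrt2K\|(\tilde Av)_{J^c}\|$. ∎

*Proof of Theorem 2.2(i):* We have $k\ge m/(256K^4L)$. By (3.8) and Chernoff's inequality, with probability at least $1-\delta/3$ every column of $A-\tilde A$ has at most $2mK^2/M^2$ nonzero entries. Any $2S$ of these columns then involve at most $k$ rows. Taking those rows as $J$ in (3.9) proves (a).

For (b), put $w_0=(A-\tilde A)\alpha_0$ and $J_0=\operatorname{supp}w_0$. Then $|J_0|\le k$, and $(\alpha_0,w_0)$ is feasible. The signs of $w_0$ are the samples of the fixed function

$$\psi(t)=\operatorname{sgn}\langle a(t)-\tilde a(t),\alpha_0\rangle.$$

By (3.8), $\Pr\{\psi\ne0\}\le SK^2/M^2\le1/L$. Hence (2.2) gives

$$\mathbb E\psi^2a_j^2\le K^2,\qquad|\mathbb E\psi z_v|\le K^2\sqrt S\|v\|/M.$$

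By Bernstein's inequality, the sample means of all the $\psi\tilde a_j$ are within $K^2/M$ of their expectations, except with probability $2ne^{-mK^2/(4M^2)}\le\delta/3$. Together with (3.8), this shows that for all $v$,

$$\langle\operatorname{sgn}w_0,\tilde Av\rangle\le\frac{2K^2\sqrt m}M\big(\sqrt S\|v\|+\|v\|_1\big)\le\frac{\sqrt k}{256K}\Big(\|v\|+\frac{\|v\|_1}{\sqrt S}\Big). \tag{3.10}$$

Let $(\alpha_0+v,w_0+r)$ solve (2.3). Feasibility gives $\|\tilde Av+r\|\le2\eta$. Optimality gives

$$\|v\|_1+\lambda\|r_{J_0^c}\|_1\le2\sqrt S\|v\|-\lambda\langle\operatorname{sgn}w_0,r\rangle\le2\sqrt S\|v\|+\lambda\langle\operatorname{sgn}w_0,\tilde Av\rangle+2\lambda\eta\sqrt k.$$

Suppose $\|v\|>256K\eta$. Inserting (3.10) and dividing by $\sqrt S$, we find

$$\frac{3\|v\|_1}{4\sqrt S}+\frac{64K}{\sqrt k}\|r_{J_0^c}\|_1\le3\|v\|.$$

In particular $\|v\|_1\le4\sqrt S\|v\|$. Let $J$ consist of $J_0$ and the positions of the $k$ largest entries of $|r_{J_0^c}|$. Then $\|r_{J^c}\|\le\|r_{J_0^c}\|_1/\sqrt k$, and so

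$$\|(\tilde Av)_{J^c}\|\le2\eta+\frac{3\|v\|}{64K}<\frac{\|v\|}{12K}.$$

This contradicts (3.9). ∎

Theorem 2.1 follows from Theorems 3.1 and 2.2(i), because the event in Theorem 3.1 does not involve the basis.

### 3.4 LOWER BOUNDS

*Proof of Theorem 2.2(ii):* We build a basis containing $x_*$ in which a small combination of $S$ other elements imitates the samples of $x_*$. Note that $m/N\to0$.

Let $T^+=(T^*T)^{-1}T^*$, so that $\|T^+\|\le1$ and $P=TT^+$ is an orthogonal projection. The diagonal of $P$ equals $1-p$ on the filter branch and $p$ on the direct branch, where by Jensen's inequality

$$p=\frac1n\sum_\omega\frac1{1+|\sigma(\omega)|^2}\ge\frac15.$$

Suppose first that $1-p\le\varepsilon^2/5$. Take $x=T^+e_t$, where $e_t$ is a coordinate vector of the direct branch. Then $\|x\|\ge p$, and the energy of $Tx$ outside $t$ is $p(1-p)\le\varepsilon^2\|x\|^2$. The index $t$ is sampled with probability $o(1)$. By Markov's inequality, any basis containing $x/\|x\|$ works. We may therefore assume that $P_{tt}\ge\varepsilon^2/5$ for all $t$.

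*Step 1: a small vector with the right samples.* Put $z=(Tx_*)_E$ and

$$w=\sum_{i=1}^m\frac{z_{t_i}}{P_{t_it_i}}e_{t_i}\in\mathbb R^E.$$

Expanding the square gives $\mathbb E\|w\|^2\le W:=50K^2\varepsilon^{-4}m/N$. The same bound holds for the sum $w^{(i)}$ that omits term $i$. Now $(Pw-z)_{t_i}=(Pw^{(i)})_{t_i}$, and $t_i$ is independent of $w^{(i)}$. Consequently

$$\mathbb E\|\mathcal R(Pw-z)\|^2\le W=o(1). \tag{3.11}$$

*Step 2: the basis.* Put $\ell=\lfloor n^{1/5}\rfloor$. Draw independent standard Gaussian vectors $g_1,\dots,g_{S\ell}\in\mathbb R^E$, independently of the samples, and set

$$U=T^+[g_1\ \cdots\ g_{S\ell}]/(3\sqrt D).$$

Since $S\ell\le D$, we have $\|U\|\le1$ with probability $1-o(1)$. On the exceptional event choose any basis.

Let $\Pi$ project onto $x_*^\perp$, and put $B=(I-U^*\Pi U)^{1/2}$. Let $O$ be a uniformly random isometry from $\mathbb R^{S\ell}$ into the orthogonal complement of $x_*$ and the range of $U$. This complement has dimension at least $n/2$. The vector $x_*$ and the columns of $\Pi U+OB$ are orthonormal. Complete them to a basis $\Psi$, which is independent of the samples.

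For every $S$-sparse $\beta$, the vector

$$x=x_*-U\beta-OB\beta$$

is $(S+1)$-sparse in $\Psi$, and $\|x\|\ge1-2\|\beta\|$.

*Step 3: the coefficients.* If $w=0$, take $\beta=0$ and $g'=0$. Otherwise divide the $g_j$ into $S$ fixed groups of size $\ell$, and select from each group the vector maximizing $\langle g_j,w\rangle$. For the selected set $\Gamma$,

$$\sum_{j\in\Gamma}g_j=\nu\,\frac w{\|w\|}+\sqrt S\,g'.$$

Given the samples, $g'$ is standard Gaussian in $\mathbb R^E\cap w^\perp$, since the selection uses only components along $w$. A maximum of $\ell$ independent standard normals is below $\sqrt{\log\ell}$ with probability at most $\exp(-\ell^{1/3})$. So $\nu\ge S\sqrt{\log\ell}$ with probability $1-o(1)$.

Take $\beta=3\sqrt D\,\|w\|\nu^{-1}1_\Gamma$. Except with probability $1/20+o(1)$,

$$\|\beta\|^2\le\frac{180DW}{S\log\ell}\le\frac{\varepsilon^2}{16},$$

provided $c_{\varepsilon,K}$ is small. With this choice,

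$$\Phi x=\mathcal R(Tx_*-z)+\mathcal R(z-Pw)-\frac{\|\beta\|}{3\sqrt D}\mathcal RPg'-\Phi OB\beta.$$

The first term has mean square at most $\varepsilon^2$, and the second is bounded by (3.11). For the third,

$$\mathbb E\|\mathcal RPg'\|^2\le\sum_{t\in E}\|Pe_t\|^2\le D.$$

For the fourth, $\|\Phi\|_{HS}^2\le8n$, so averaging over $O$ gives conditional mean square at most $16\|\beta\|^2$.

Apply Markov's inequality at level $1/20$ to these four bounds. With total probability at least $3/4-o(1)$, we obtain $\|\Phi x\|\le10\varepsilon$ and $\|x\|\ge1/2$. Fubini's theorem now provides one deterministic basis. ∎

It remains to find concentrated signals.

**LEMMA 3.7.**

*Fix $0<\varepsilon\le1/3$ and $0<\gamma'<1/\log2-1$. For the filters in Theorem 2.3 there are a complex unit vector $f$ and a set $E$ with*

$$\|Tf\|\le4,\qquad\|(Tf)_{E^c}\|\le2\varepsilon,\qquad|E|\le C_{\varepsilon,\gamma'}\,n/\Delta.$$

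*Here $\Delta$ is $(\log n)^{\gamma'}$, $\log n$ and $\log n\log\log n$ in cases (i), (ii) and (iii) respectively. In the last two cases this holds with probability tending to one.*

*Proof:* (i) Choose $\gamma'<\gamma''<1/\log2-1$. The mean of $(1+\cos\theta)\log(1+\cos\theta)$ over the circle is $1-\log2$. So for some small $s>0$, the mean of $(1+\cos\theta)^{1-s}$ is strictly less than $2^{-\gamma''s}$. Choose a trigonometric polynomial $Q(\theta)\ge(1+\cos\theta)^{1-s}$ with mean at most $2^{-\gamma''s}$, and let $R\ge1$ bound its degree.

At least half the frequencies have $|\sigma|\le3$. Among them, by pigeonholing, is a set $\Lambda_0$ of density at least $p=c\varepsilon^2$ on which $|\sigma-\sigma_0|\le\varepsilon$, for some $|\sigma_0|\le3$. Let $d$ be the largest integer with $2^d\log(2/p)\le\frac12\log n$.

We choose $\omega_1,\dots,\omega_d$ successively, setting $\Lambda_j=\Lambda_{j-1}\cap(\Lambda_{j-1}-\omega_j)$. We forbid all nontrivial relations $\sum c_j\omega_j=0$ with integers $|c_j|\le R$. This excludes at most $R^2(2R+1)^d=(\log n)^{O(1)}$ choices at each step. For any set $\Lambda$,

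$$\sum_\omega|\Lambda\cap(\Lambda-\omega)|=|\Lambda|^2.$$

So as long as $|\Lambda_{j-1}|\ge\sqrt n$, an allowed choice has $|\Lambda_j|\ge|\Lambda_{j-1}|^2/(2n)$. By induction, $|\Lambda_j|\ge2n(p/2)^{2^j}\ge\sqrt n$ for all $j\le d$.

Take $\omega_0\in\Lambda_d$ and

$$f=(n2^d)^{-1/2}\chi_{\omega_0}\prod_{j=1}^d(1+\chi_{\omega_j}).$$

This is a unit vector with spectrum in $\Lambda_0$. Hence $\|Hf-\sigma_0f\|\le\varepsilon$ and $\|Tf\|\le4$.

Put $F(t)=n|f(t)|^2=\prod_j(1+\cos(2\pi\omega_jt/n))$. Since the short relations were excluded, the average of $\prod_jQ(2\pi\omega_jt/n)$ is the product of the means. Thus $n^{-1}\sum_tF(t)^{1-s}\le2^{-\gamma''sd}$. The set $E_0=\{F>2^{\gamma'd}\}$ has at most $n2^{-\gamma'd}$ elements, and

$$\sum_{t\notin E_0}|f(t)|^2\le2^{-(\gamma''-\gamma')sd}\longrightarrow0.$$

Let $E$ consist of a copy of $E_0$ in each branch.

(ii) For $0<\omega<n/2$, the events $|\sigma(\omega)|\le\varepsilon$ are independent, with probability at least $\varepsilon^2/2$. Put $\ell=\lfloor\log n/(2\log(2/\varepsilon^2))\rfloor$. A block of $\ell$ consecutive frequencies satisfies all these events with probability at least $n^{-1/2}$. There are at least $n/(3\ell)$ disjoint blocks, so one does with probability tending to one.

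Let $f$ be the normalized sum of its characters. Then $\|Hf\|\le\varepsilon$, and $|f(t)|^2\le n/(4\ell t^2)$ for $0<|t|\le n/2$. Take $E=\{|t|\le\lceil n/(\ell\varepsilon^2)\rceil\}$ in the direct branch.

(iii) Now all the $\sigma(\omega)$ are independent standard normals. Put $p=\Pr\{|\sigma(\omega)|\le\varepsilon\}$. Let $d$ be the largest integer with $2^d\log(1/p)\le\frac12(d+1)\log n$, so that $2^d$ has order $\log n\log\log n$.

Let $X$ count the $d$-dimensional affine subspaces on which $|\sigma|\le\varepsilon$. Two uniformly chosen affine subspaces of dimension $d$ share $j+1$ affinely independent points with probability at most $(4^d/n)^{j+1}$. Since $2^j/(j+1)$ is nondecreasing,

$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{j=0}^d(4^d/n)^{j+1}p^{-2^j}\le\sum_{j=0}^d(4^d/\sqrt n)^{j+1}\longrightarrow0.$$

So such a subspace exists with probability tending to one. The normalized sum $f$ of its characters has $\|Hf\|\le\varepsilon$ and is supported on $n/2^d$ points. Take these points, in the direct branch, as $E$. ∎

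*Proof of Theorem 2.3:* Choose $\varepsilon<1/(60\kappa)$ and, in case (i), $\gamma'>\gamma$. A Gaussian filter has $\|h\|\le2$ with probability tending to one.

The real or the imaginary part of the vector $f$ in Lemma 3.7 has norm at least $1/\sqrt2$. Normalizing it gives a real unit vector $x_*$ with $\|Tx_*\|\le6$ and $\|(Tx_*)_{E^c}\|\le3\varepsilon$. Enlarge $E$ to size at least $\sqrt n$ if necessary. Theorem 2.2(ii) then rules out stability for $m\le c\,\Delta S\log n$, which covers all three cases. ∎

## IV. CONCLUSIONS

The direct branch allows one filter to be universal for all bases, which no filter can be on its own. For filters of bounded gain, the cost relative to $S\log n$ samples is the reciprocal of the fraction of outputs that can be erased stably. This cost is at most of order $\log n\log\log n$ for a typical random filter, and it grows at least like $(\log n)^{0.44}$ for every cyclic filter of bounded energy.

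Three points remain open. For the Gaussian filter, the factor $\log\log n$ is proved necessary for dyadic convolution but not for cyclic convolution. The best exponent of $\log n$ over all cyclic filters is only located between $0.44$ and $1$. Finally, stability is proved for all sparse signals simultaneously, whereas the guarantee for the convex program is for each given signal.

## REFERENCES

[1] L. Li, Y. Xiang and F. Li, Theoretical analysis of compressive sensing via random filter, arXiv:0811.0152.

[2] J. Tropp, M. Wakin, M. Duarte, D. Baron and R. Baraniuk, Random filters for compressive sampling and reconstruction, *Proc. ICASSP*, 2006.

[3] J. Romberg, Compressive sensing by random convolution, *SIAM J. Imaging Sci.* 2 (2009).

[4] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, *Appl. Comput. Harmon. Anal.* 53 (2021).

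[5] W. Burstein, A. Iosevich and B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

[6] F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, arXiv:1207.0235.

[7] S. Mendelson, H. Rauhut and R. Ward, Improved bounds for sparse recovery from subsampled random convolutions, arXiv:1610.04983.

[8] K. Li, L. Gan and C. Ling, Convolutional compressed sensing using deterministic sequences, arXiv:1210.7506.

[9] M. Fickus and D. G. Mixon, Numerically erasure-robust frames, arXiv:1202.4525.

[10] P. Zhang, L. Gan, C. Ling and S. Sun, Uniform recovery bounds for structured random matrices in corrupted compressed sensing, arXiv:1706.09087.

[11] M. Talagrand, Selecting a proportion of characters, *Israel J. Math.* 108 (1998).

[12] Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory* 56 (2010).

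[13] G. Lecué and S. Mendelson, Sparse recovery under weak moment assumptions, arXiv:1401.2188.

[14] X. Li, Compressed sensing and matrix completion with constant proportion of corruptions, arXiv:1104.1041.

[15] J. Fan, W. Wang and Z. Zhu, A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery, *Ann. Statist.* 49 (2021).

[16] O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, *Rev. Mat. Iberoam.* 24 (2008).

[17] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, *Proc. FOCS*, 2019.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[19] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.* 18 (2013).
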